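# Optimal Complexity of Optimization with Orthogonality Constraint: One Matrix Product per Gradient Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinate, block and random submanifold methods make each iteration on the Stiefel manifold cheap, but they need more iterations. Their total worst-case bounds at best tie with Riemannian gradient descent. We show that this tie cannot be broken. Let $\mathsf R(n,p)$ be the tensor rank of multiplying a $p\times n$ matrix by an $n\times p$ matrix. We consider a class of algebraic methods that contains retraction-based, coordinate, random submanifold and landing methods. In high dimension, the optimal cost of finding an $\epsilon$-stationary point in this class is $\Theta(\mathsf R(n,p)\,L\Delta/\epsilon^2)$. The bound is unconditional and its constants are absolute. We then drop the algebraic restrictions and show that any randomized program with feasible iterates can be converted, with overhead $n^{o(1)}$, into an algorithm for $L\Delta/\epsilon^2$ independent exact matrix products. Both results allow partial derivatives at unit cost, and both hold under the Riemannian Polyak–Łojasiewicz condition.

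## 1 Introduction

We study how much arithmetic is needed to solve

$$\min_{X\in \mathrm{St}(n,p)}F(X),\qquad \mathrm{St}(n,p)=\{X\in\mathbb R^{n\times p}:X^\top X=I_p\}.\tag{1}$$

Problems of this form range from principal component analysis to the training of networks with orthogonal layers. At large scale, maintaining the constraint can cost more than differentiating $F$.

If $F$ has smoothness constant $L$ and initial gap $\Delta$, Riemannian gradient descent (RGD) finds an $\epsilon$-stationary point in $O(T)$ iterations, where

$$T=L\Delta/\epsilon^2 .$$

With classical linear algebra, each iteration costs $O(np^2)$. To avoid this expense, Han, Poirion and Takeda (2025) proposed Riemannian random submanifold descent (RSDM), which rotates the iterate inside a random $r$-dimensional subspace. Under permutation sampling, they bound the cost of an iteration by $O(nr^2)$ and the number of iterations by $O(n^2r^{-2}T)$. The parameter $r$ cancels. The total matches RGD when $p=\Omega(n)$, and they leave the case $p\ll n$ open.

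Could a better choice of submanifolds avoid this cancellation? Existing lower bounds do not answer the question. Oracle bounds charge only for reading $T$ gradients, and the hardness of orthogonalization accounts for a single matrix product. A method need not compute any prescribed retraction. It may follow the gradient only roughly, spread its work over many small steps, and reuse earlier work.

We prove that the oracle cost and the matrix product cost nevertheless multiply. Our contributions are the following.

- We determine the complexity of *regular* methods, whose steps are tangent to the manifold to first order. It is $\Theta(\mathsf R(n,p)\,T)$ for every aspect ratio (Theorem 5.6). No submanifold dimension, sampling distribution, stepsize schedule or momentum term improves on gradient descent by more than a constant factor.
- We show that an *arbitrary* feasible program with running time $W$ yields $T$ exact matrix products in time $Wn^{o(1)}$ (Theorem 5.8). This covers greedy selection, importance sampling and rounding.
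- We extend both bounds to the Riemannian Polyak–Łojasiewicz (PL) setting, with the condition number in place of $T$ (Corollary 5.11).

### 1.1 Related Works

Cheap feasible updates were developed by Shalit and Chechik (2014), Gutman and Ho-Nguyen (2023), Yuan (2023), Han et al. (2024, 2025) and Cheung et al. (2024). Xu (2026) observes, for one Givens method, that a full sweep loses the saving of a single rotation. Landing methods (Ablin and Peyré, 2022; Ablin et al., 2024) and Newton–Schulz corrections (Su and Huang, 2026) replace the retraction by matrix products, and Goyens et al. (2026) sketch those products.

On the side of lower bounds, Carmon et al. (2020) show that $\Omega(T)$ oracle calls are needed in Euclidean space. Our objectives follow their idea of a chain of hidden random vectors. Criscitiello and Boumal (2023) prove oracle bounds on manifolds. Neither work counts arithmetic.

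The closest arithmetic result is by Bürgisser, Karpinski and Lickteig (1991). They show by differentiation that one exact solution of several linear algebra problems, including finding an orthogonal basis, is as hard as matrix multiplication. We also use Strassen's (1973) Taylor expansion of arithmetic programs and a variant of Schönhage's (1981) argument for partial matrix products. We know of no earlier lower bound for (1) that grows with both the iteration count and the cost of a matrix product.

## 2 Preliminaries

The tangent space of $\mathrm{St}(n,p)$ at $X$ is $\{V:\operatorname{sym}(X^\top V)=0\}$. In the Euclidean metric, $\operatorname{grad}F(X)=\nabla F(X)-X\operatorname{sym}(X^\top\nabla F(X))$. Put $\Omega_F(X)=\operatorname{skew}(\nabla F(X)X^\top)$. By Han et al. (2025, Lemma 5.3), every $X\in\mathrm{St}(n,p)$ satisfies

$$\|\operatorname{grad}F(X)\|^2\le 2\|\Omega_F(X)\|^2.\tag{2}$$

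The *rank* of a real bilinear map $(A,B)\mapsto\Phi(A,B)$ is the least number of products $l(A)\,l'(B)$ of linear forms whose span contains every coordinate of $\Phi$. Let $\mathsf R=\mathsf R(n,p)$ be the rank of $(A,B)\mapsto A^\top B$ on $n\times p$ matrices. The following facts are standard (Bürgisser et al., 1997, Chapters 14–15).

- We have $np\le\mathsf R\le np^2$.
- Multiplying an $n\times p$ matrix by a $p\times p$ matrix also has rank $\mathsf R$.
- We have $\mathsf R(n,n)=n^{\omega+o(1)}$, and the exponent $\omega$ is the same over $\mathbb Q$, $\mathbb R$ and $\mathbb C$.

Recent preprints give $\omega\le9/4$ (OpenAI, 2026; Pass, 2026). We do not use its value.

**Notations.** The norm $\|\cdot\|$ is Euclidean or Frobenius, except that Hessians carry the operator norm. We write $\operatorname{sym}A=(A+A^\top)/2$ and $\operatorname{skew}A=(A-A^\top)/2$. The matrix $E$ consists of the first $p$ columns of $I_n$, and $F^*=\min_{\mathrm{St}(n,p)}F$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

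## 3 Methods and Their Complexities

Let $\mathcal F(L,\Delta)$ be the set of $C^2$ functions on $\mathbb R^{n\times p}$ such that $\|\nabla F\|\le L/2$ and $\|\nabla^2F\|\le L/2$ everywhere, and $F(X_0)-F^*\le\Delta$. Here $X_0$ is the feasible starting point. Our lower bounds use $X_0=E$.

A *solution* is a point $\hat X\in\mathrm{St}(n,p)$ with

$$F(\hat X)\le F(X_0),\qquad\|\operatorname{grad}F(\hat X)\|\le\epsilon .$$

An *oracle call* at a query point $Y$ returns one number, either $F(Y)$ or a chosen entry of $\nabla F(Y)$. A run is *successful* if some query point lies within $\epsilon/L$ of a solution. The output counts as a query. A method *solves* the $(\Delta,\epsilon)$-problem if it succeeds with probability at least $2/3$ on every $F\in\mathcal F(L,\Delta)$.

**Regular Methods.** Consider a finite tree of instructions on real registers. Its inputs are $X_0$ and the oracle answers $a=(a_1,a_2,\dots)$. There are four kinds of instruction:

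1. an affine combination of registers with constant coefficients;
2. a *multiplication*, meaning a product of two registers or a univariate function of one register, such as $1/t$, $\sqrt t$ or $\sin t$;
3. a *comparison* of a register with zero, which branches two ways;
4. an oracle call at the matrix held in $np$ specified registers.

Along a fixed path of the tree, the $k$-th query point is a function $Y_k(X_0,a)$ of $X_0$ and $a_1,\dots,a_{k-1}$.

**Definition 3.1.** The tree is *regular* if, on every path, each univariate function is smooth near the value that its argument takes at $(X_0,a)=(E,0)$, and all feasible $X_0$ near $E$ satisfy

$$Y_k(X_0,0)=X_0,\qquad \operatorname{sym}\big(X_0^\top\, \mathrm D_aY_k(X_0,0)[a]\big)=0\quad\text{for all }k,a.\tag{3}$$

A *regular method* is a probability distribution over regular trees. Its *cost* is the largest total number of multiplications and oracle calls on a path. It has *order* $T$ if it solves the $(\Delta,\epsilon)$-problem for all $\Delta\le L$ and $\epsilon$ with $L\Delta/\epsilon^2=T$.

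Condition (3) says that the method stays put when all answers vanish, and that it leaves the manifold only to second order. Having order $T$ is the usual form of a convergence guarantee, in which the iteration count depends on $\Delta$ and $\epsilon$ only through $T$.

**Remark 3.2 (RSDM and landing are special cases).** RSDM with the QR or Cayley retraction is regular for every $r$ and both sampling strategies. Its update is orthogonal for all answers and is the identity when they vanish. The sampled matrices are constants of the tree, so generating and applying them is free in our accounting.

RGD and Givens coordinate descent with prescribed stepsizes are regular for the same reason. Momentum and bounded backtracking preserve regularity. The fixed-step landing iteration and Algorithm 1 below are infeasible. They satisfy $Y_k^\top Y_k-I=O(\|a\|^2)$ by induction, so they are regular too.

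> **Algorithm 1** (fixed-step form of the method of Su and Huang, 2026)
>
> Set $Y_0=X_0$. For $k=0,1,\dots$:
> 1. Compute $Z_k=Y_k-(\eta/L)\,\Omega_F(Y_k)Y_k$.
> 2. Set $Y_{k+1}=\tfrac12Z_k(3I-Z_k^\top Z_k)$.

**Feasible Programs.** Our second model is a randomized random-access machine with unit-cost exact arithmetic and comparisons. The program stores the query point in an array initialized to $E$. Writing one entry takes unit time, and so does an oracle call. The program may know $\Delta$ and $\epsilon$ and may branch freely. It is *feasible* if every query point satisfies

$$\|Y^\top Y-I\|\le(\epsilon/L)^2\,n^{-3}.\tag{4}$$

## 4 A Hard Family of Objectives

We construct an objective that forces a method to pass near $K$ prescribed matrices. Its variable is $x=(y,z,\xi_1,\dots,\xi_K)$. Its data are a radius $\delta\in(0,1/2]$ and, for each $i\le K$, an *address* $y_i$, a *target* $z_i$ and a *key* $w_i$, with $\|y_i\|,\|z_i\|\le1=\|w_i\|$. Stationarity will require $\xi_i\approx w_i$, and $w_i$ will be revealed only when $(y,z)\approx(y_i,z_i)$.

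**The Euclidean Function.** Let $s(t)=10t^3-15t^4+6t^5$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Put $\bar s=1-s$. Then $s$ is $C^2$, $0\le s'\le2$ and $s'^2\le900s$. For $u\ge0$ define

$$\phi(u)=\int_u^\infty\bar s(t-16)\,dt,\qquad \beta(u)=\int_0^us(t-1)\,dt,$$

$$\psi(u)=2000\int_0^u\bar s(16t-3)\,dt,\qquad g(u)=\bar s(2u/\delta^2-1).$$

Write $u_i=\|\xi_i-w_i\|^2$ and $S_i=\sum_{j<i}s(16u_j-1)$. For $i\le K$ set

$$\pi_i=\bar s(S_i)\,s(16u_i-2),$$

$$h_i=\phi(\|y-y_i\|^2)+g(\|y-y_i\|^2)\Big[\phi(\|z-z_i\|^2)+g(\|z-z_i\|^2)\,\phi(u_i)\Big].$$

Also set $\pi_{K+1}=\bar s(S_{K+1})$ and $h_{K+1}=\phi(\|y\|^2)+\phi(\|z\|^2)$. The function is

$$f(x)=\beta(\|y\|^2)+\beta(\|z\|^2)+\sum_{i=1}^K\big[\beta(\|\xi_i\|^2)+\psi(u_i)\big]-\sum_{i=1}^{K+1}\pi_ih_i.\tag{5}$$

The weight $\pi_i$ selects the first key that is not yet in place. The term $h_i$ then pulls $y$ to $y_i$, next $z$ to $z_i$, and finally $\xi_i$ to $w_i$.

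**Embedding in the Manifold.** Let $\ell=C_1\delta^{-2}\ge1$ be the Hessian bound of Lemma 5.2 below, and let $c_0$ be a small absolute constant. Set

$$q=\lfloor p/4\rfloor,\qquad m=n-2q,\qquad D=mq,$$

$$K=\lfloor c_0\delta^6T\rfloor,\qquad \sigma=\frac{208\,\ell\epsilon}{L\delta},\qquad\lambda=\frac{L\sigma^2}{26\,\ell}.$$

Let $d$ be the least power of $4$ with $d\ge100\ln n$. The keys are independent and uniform in $\{\pm d^{-1/2}\}^d$.

Split $X=[X^{(1)},X^{(2)},X^{(3)}]$ into $q$, $q$ and $p-2q$ columns, and read $x$ from $X$ as follows.

- Put $z=(X^{(1)}-E^{(1)})/\sigma\in\mathbb R^{n\times q}$. Targets are required to vanish in their first $2q$ rows.
- Divide the $D$ entries in the last $m$ rows of $X^{(2)}/\sigma$ into $\xi_1,\dots,\xi_K\in\mathbb R^d$ and $y\in\mathbb R^{D-Kd}$.

Thus $X=E$ corresponds to $x=0$. With $H=600K$, the objective is

$$F(X)=\lambda\,\chi(f(x)),\qquad\chi(t)=\int_0^t\bar s(\tau/H-1)\,d\tau.\tag{6}$$

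## 5 Theoretical Guarantees

All proofs are in Appendix A. We use the construction in the following range of parameters.

**Assumption 5.1.** We have $n\ge p\ge8$, $\Delta\le L$ and $C_\star\delta^{-12}\le T\le np/\ln n$, where $C_\star$ is a sufficiently large absolute constant.

In this range $n$ is large, $q\ge p/8$, $m\ge n/2$, $Kd\le D/2$ and $K\ge c_0\delta^6T/2\ge2$.

**Lemma 5.2.** The function $f$ satisfies $\|\nabla^2f\|\le\ell=C_1\delta^{-2}$ for an absolute constant $C_1$. Moreover $\min f=-33$, $f(0)\le500K$, and $\|x\|^2\le600K$ whenever $f(x)\le f(0)$. Its gradient satisfies the following.

(a) If $u_i>1/16$ for some $i$, then $\|\nabla f(x)\|\ge\delta/2$.

(b) Otherwise, $\|\nabla f(x)\|^2\ge(2/\ell)(f(x)-\min f)$.

These properties survive the restriction to the manifold.

**Lemma 5.3.** Under Assumption 5.1, $F\in\mathcal F(L,\Delta)$, and every solution has $u_i\le1/16$ for all $i$. On $\{X\in\mathrm{St}(n,p):F(X)\le F(E)\}$, the PL inequality $\|\operatorname{grad}F\|^2\ge2\mu(F-F^*)$ holds with $\mu=L/T$.

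A query *hits key* $i$ if $\|\xi_i-w_i\|<1/2$. It *visits* $i$ if $\|y-y_i\|<\delta$ and $\|z-z_i\|<\delta$. Let $k_i$ and $v_i$ be the indices of the first hit and the first visit, possibly infinite. Put $k_0=1$.

**Lemma 5.4.** Under Assumption 5.1, run any method with at most $n^5$ oracle calls on (6).

(a) A successful run hits every key.

(b) With probability at least $1-n^{-5}$, every $i$ with $k_i<\infty$ has $v_i<k_i$.

(c) The run before the answer to call $k_{i-1}$ is received does not depend on $z_i$.

### 5.1 Main Results

Table 1 lists the bounds.

| Methods | Lower bound | Upper bound |
|---|---|---|
| Regular (Theorem 5.6) | $\Omega(\mathsf RT)$ | $O(\mathsf RT)$ |
| Feasible programs (Theorem 5.8) | time of $T$ products, divided by $n^{o(1)}$ | $O(T)$ RGD iterations |
| Regular, under PL (Corollary 5.11) | $\Omega(\mathsf R\kappa)$ | $O(\kappa\log\kappa)$ RGD iterations |

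*Table 1. Here $T=L\Delta/\epsilon^2$ and $\kappa=L/\mu$.*

We first show that any stretch of a regular method that can move in many directions contains a matrix multiplication algorithm. For an $n\times p$ matrix $V$, let $\underline V\in\mathbb R^{m\times q}$ be its block in the last $m$ rows and first $q$ columns. On a fixed path, for $j<k$, put

$$V_k(a)=\mathrm D_aY_k(E,0)[a],\qquad U_{jk}=\{\underline{V_k(a)}:a_1=\dots=a_{j-1}=0\}.$$

**Proposition 5.5.** If $\dim U_{jk}>D/2$, then the path contains at least $\mathsf R/3072$ multiplications between calls $j$ and $k$.

#### 5.1.1 Regular Methods

**Theorem 5.6.** There are absolute constants $c,C>0$ such that the following hold whenever $n\ge p\ge8$ and $C\le T\le np/\ln n$.

(a) Every regular method of order $T$ with at most $c\,npT$ comparisons on each path has cost at least $c\,\mathsf R(n,p)\,T$.

(b) For a small absolute constant $\eta$, Algorithm 1 gives a regular method of order $T$ with no comparisons and cost at most $C\,\mathsf R(n,p)\,T$.

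**Remark 5.7 (Total complexity of submanifold methods).** A variant of RSDM with cost $o(np^2T)$ would have to contain a bilinear algorithm that multiplies matrices with $o(np^2)$ products. Algorithm 1 could then use the same bilinear algorithm. So parity with gradient descent is the best possible guarantee, including when $p\ll n$. This does not conflict with measured speedups, which can come from constants, hardware or the structure of an instance.

#### 5.1.2 Arbitrary Feasible Programs

For feasible methods, we can drop regularity and the limit on comparisons.

**Theorem 5.8.** There is an absolute constant $C$ with the following property. Let $n\ge p\ge8$, $\Delta\le L$ and $2^{C\sqrt{\log n}}\le T\le np/\ln n$. Suppose that a feasible program solves the $(\Delta,\epsilon)$-problem in time $W$. Then $W\ge npT\,2^{-O(\sqrt{\log n})}$. Moreover, a zero-error randomized algorithm on the same machine computes $A_i^\top B_i$ for any $\lfloor T\rfloor$ pairs $A_i,B_i\in\{0,1\}^{n\times p}$ in expected time

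$$2^{O(\sqrt{\log n})}\,W.$$

**Remark 5.9 (Proof technique).** A feasible point near a target reveals an almost exact product, but of slightly wrong factors chosen by the program. Those factors are known, so the discrepancy is a sum of a few products of smaller norm. We feed these back to the program, as in iterative refinement.

**Corollary 5.10.** Let $p=n$, $\Delta=L=1$ and $T=n^\tau$ for a fixed $\tau\in(0,2)$. Suppose that a feasible program solves the problem in time $O(n^{\omega-\gamma}T)$ for some $\gamma>0$. Then two $N\times N$ zero-one matrices can be multiplied in expected time $N^{\omega-\gamma/4+o(1)}$.

Under the standard hypothesis that zero-one matrix multiplication needs time $N^{\omega-o(1)}$, every feasible program on the orthogonal group therefore needs time $n^{\omega-o(1)}T$.

### 5.2 Extension to the Polyak–Łojasiewicz Condition

**Corollary 5.11.** Theorems 5.6(a) and 5.8 remain true, with $T=\kappa$, for the following task. The objective also satisfies the Riemannian PL inequality with $\mu=L/\kappa$ on its initial sublevel set, and a solution is a feasible point with $F(\hat X)-F^*\le(F(X_0)-F^*)/(4\kappa)$.

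RGD performs this task in $O(\kappa\log\kappa)$ iterations.

## 6 Conclusion

In the worst case, staying on the Stiefel manifold costs one matrix product for each gradient step's worth of progress. For regular methods, so does merely staying tangent to it. Small submanifolds divide this work into smaller pieces but do not reduce its total.

**Limitation.** Our bounds assume $T\le np/\ln n$ and $\Delta\le L$. They concern general smooth objectives and say nothing about special ones, such as quadratics or functions on the Grassmann manifold. They do not cover methods whose steps are not tangent, such as sketched landing (Goyens et al., 2026). Such methods would need a different construction, because Euclidean gradient descent hits all our keys in $O(T)$ steps of linear cost.

## Appendix A: Proofs

### A.1 Proof of Lemma 5.2

Call $i$ *active* at $x$ if $\pi_i\ne0$. An active index $i\le K$ has $S_i<1$ and $u_i>1/8$, so $S_j\ge1$ for all $j>i$. Hence at most one index is active. Where $\pi_i$ vanishes, so do its first two derivatives.

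**Values.** We have $0\le\phi\le\phi(0)=16.5$, so $0\le h_i\le51$. If some $i\le K$ is active, then $\psi(u_i)>250$ and $f>0$. Otherwise $f\ge-h_{K+1}\ge-33$, with equality at $x^*=(0,0,w_1,\dots,w_K)$.

Since $\psi\le500$, we have $f(0)\le500K$. Since $\beta(u)\ge u-2$, we have $f(x)\ge\|x\|^2-2(K+2)-51$. This gives the bound on the sublevel set.

**Hessian.** The terms $\beta$ and $\psi$ in (5) contribute a block diagonal Hessian with bounded blocks. For the active index, $\nabla^2S_i$ is also block diagonal and bounded, and

$$\|\nabla S_i\|^2=\sum_{j<i}32^2\,s'(16u_j-1)^2\,u_j\le CS_i\le C.$$

So $\pi_i$ has bounded first and second derivatives. Each factor in $h_i$ is bounded, with gradient $O(\delta^{-1})$ and Hessian $O(\delta^{-2})$. The product rule gives $\|\nabla^2f\|\le C_1\delta^{-2}$.

**Gradient.** We use the following observation. Let $\|b\|\le1$ and $\alpha\ge0$. Then

$$\|2\alpha(v-b)+2\beta'(\|v\|^2)v\|\ge\|v-b\|\quad\text{if }\alpha\ge1\text{ or }\|v-b\|>4.\tag{7}$$

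Indeed, $\beta'(\|v\|^2)\ne0$ implies $\|v\|>1$, and hence $\langle v,v-b\rangle\ge0$. The sum is therefore at least as long as either summand. If $\alpha\ge1$, use the first summand. If $\|v-b\|>4$, then $\beta'(\|v\|^2)=1$ and $2\|v\|\ge\|v-b\|$.

For (a), let $i$ be the first index with $u_i>1/16$, so that $S_i=0$.

Suppose first that $u_i\le3/16$. The functions $h_i$ and $\pi_j$ for $j>i$ are nonincreasing in $u_i$, and $\partial\pi_i/\partial u_i\le32$. Hence

$$\partial f/\partial u_i\ge2000-32\cdot51\ge1.$$

By (7), $\|\nabla_{\xi_i}f\|\ge1/4\ge\delta/2$.

Suppose next that $u_i>3/16$. Then $\pi_i=1$, and all the $\pi_j$ have zero gradient. Recall that $\phi$ and $g$ are nonnegative and nonincreasing, and that $\phi'=-1$ on $[0,16]$.

- If $\|y-y_i\|^2>\delta^2/2$, apply (7) to $\nabla_yf$.
- Otherwise the first factor $g$ in $h_i$ equals one. If $\|z-z_i\|^2>\delta^2/2$, apply (7) to $\nabla_zf$.
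- Otherwise both factors $g$ equal one. Apply (7) to $\nabla_{\xi_i}f$.

In each case $\|\nabla f\|\ge\delta/2$.

For (b), we have $\pi_{K+1}=1$ with zero gradient. Applying (7) to every block gives $\|\nabla f(x)\|\ge\|x-x^*\|$. The Hessian bound gives $f(x)-f(x^*)\le\frac\ell2\|x-x^*\|^2$. ∎

### A.2 Proof of Lemma 5.3

The definitions and Assumption 5.1 give

$$\sigma^2K\le Cc_0\Delta/L\le Cc_0,\qquad\lambda K\le Cc_0\Delta,\qquad \sigma\le C\delta^3/\sqrt{C_\star}.\tag{8}$$

The last bound uses $\epsilon/L\le T^{-1/2}$. We choose $c_0$ small, and then $C_\star$ large.

**Membership in the class.** Where $\chi'(f)\neq0$ we have $f\le2H$, so $\|\nabla f\|^2\le2\ell(f+33)\le6\ell H$. Since $|\chi''|\le2/H$, the Hessian of $\chi\circ f$ has norm at most $13\ell$. Thus $\|\nabla^2F\|\le L/2$. Also,

$$\|\nabla F\|\le CL\sigma\sqrt K,\qquad|F|\le C\lambda K\quad\text{everywhere}.\tag{9}$$

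By (8), $\|\nabla F\|\le L/2$ and $F(E)-\inf F\le\Delta$.

**The Riemannian gradient.** Let $X$ be feasible with $F(X)\le F(E)$. Then $f(x)\le f(0)<H$, so $\chi'(f(x))=1$. By (8) and Lemma 5.2, $\sigma\|x\|\le1/20$.

Write $\nabla F(X)=(\lambda/\sigma)\Gamma$ with $\Gamma=[\Gamma^{(1)},\Gamma^{(2)},0]$, so that $\|\Gamma\|=\|\nabla f(x)\|$. Let $B=X^\top\Gamma$, with blocks $B_{jk}=X^{(j)\top}\Gamma^{(k)}$. Since $\|B\|\le\|\Gamma\|$,

$$(\sigma/\lambda)^2\|\operatorname{grad}F\|^2=\|\Gamma\|^2-\|\operatorname{sym}B\|^2\ge\tfrac12\|\Gamma\|^2-\tfrac12\operatorname{tr}(B^2),$$

$$\operatorname{tr}(B^2)\le\|\operatorname{sym}B_{11}\|^2+2\|B_{12}\|\|B_{21}\|+\|B_{22}\|^2.$$

The matrix $\Gamma^{(2)}$ is supported on the last $m$ rows. On those rows $[X^{(1)},X^{(2)}]$ has norm at most $1/20$. Hence $\|B_{12}\|,\|B_{22}\|\le\|\Gamma\|/20$.

It remains to bound $\operatorname{sym}B_{11}$. Put $z_{K+1}=0$. We have

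$$\Gamma^{(1)}=2\alpha(z-z_i)+2\beta'(\|z\|^2)z,$$

where $i$ is the active index and $0\le\alpha\le C\delta^{-2}$. Here $\alpha=0$ if no index is active or if $\|z\|>6$. Feasibility gives $\operatorname{sym}(X^{(1)\top}z)=\sigma z^\top z/2$, and the support of $z_i$ gives $X^{(1)\top}z_i=\sigma z^\top z_i$. Therefore

$$\operatorname{sym}B_{11}=\tfrac\sigma2\operatorname{sym}(z^\top\Gamma^{(1)})-\alpha\sigma\operatorname{sym}(z^\top z_i).$$

The first term has norm at most $\|\Gamma\|/40$. The second vanishes in case (b) of Lemma 5.2. In case (a), its norm is at most $C\sigma\delta^{-2}\le\delta/8\le\|\Gamma\|/4$. Thus $\operatorname{tr}(B^2)\le\|\Gamma\|^2/2$, and

$$\|\operatorname{grad}F(X)\|\ge\frac{\lambda}{2\sigma}\|\nabla f(x)\|=\frac{4\epsilon}{\delta}\|\nabla f(x)\|.$$

In case (a), this gives $\|\operatorname{grad}F\|^2\ge4\epsilon^2=4L\Delta/T$. So $X$ is not a solution, and the PL inequality holds at $X$. In case (b), it gives

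$$\|\operatorname{grad}F\|^2\ge\frac{L}{52\ell^2}(F-\inf F)\ge\frac{2L}{T}(F-F^*).\qquad∎$$

### A.3 Proof of Lemma 5.4

(a) A solution has $\|\xi_i-w_i\|\le1/4$ for all $i$, and $\epsilon/L\le\sigma/8$. So a query within $\epsilon/L$ of it hits every key.

(b) Let $f^{[i]}$ be obtained from (5) by replacing $u_i$ with the constant $17$. This function does not depend on $w_i$. At a point that neither hits key $i$ nor visits $i$, the functions $f$ and $f^{[i]}$ have the same value and gradient.

Run the method with the same random choices on both objectives, stopping after at most $n^5$ calls. The query points agree up to and including index $\min(k_i,v_i)$. Hence, if $k_i$ is finite and $k_i\le v_i$, the run on $f^{[i]}$ hits key $i$. That run is independent of $w_i$.

Two keys at distance less than $1/2$ from a common point differ in fewer than $d/4$ signs. By Hoeffding's inequality, a fixed query therefore hits key $i$ with probability at most $e^{-d/8}\le n^{-12}$. A union bound over $n^5$ queries and $K\le n^2$ keys proves (b).

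(c) For $i=1$ no answer has been received. For $i\ge2$, a query that does not hit key $i-1$ has $S_i\ge1$. There $\pi_i$ and its gradient vanish, and $z_i$ enters (5) only through $\pi_ih_i$. ∎

### A.4 Proof of Proposition 5.5

For $A\in\mathbb R^{m\times q}$, define the skew-symmetric matrix

$$\Xi(A)=\begin{bmatrix}0&0&0\\0&0&-A^\top\\0&A&0\end{bmatrix},$$

with blocks of sizes $q,q,m$. Execute the path with $X_0=e^{\Xi(A)}E$ and $a_1=\dots=a_{j-1}=0$, leaving $a=(a_j,\dots,a_{k-1})$ free. Every register $u$ is a smooth function of $(A,a)$ near the origin. Let $u_A$ and $u_a$ be its linear Taylor terms, and let $u_{Aa}$ be its mixed bilinear term.

**Few products span the mixed terms.** Inputs have no mixed term. Neither do registers computed before call $j$, since they do not depend on $a$. For the two kinds of multiplication,

$$(uv)_{Aa}=u(0)v_{Aa}+v(0)u_{Aa}+u_Av_a+v_Au_a,$$

$$\varphi(u)_{Aa}=\varphi'(u(0))\,u_{Aa}+\varphi''(u(0))\,u_Au_a.$$

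Suppose there are $M$ multiplications between calls $j$ and $k$. By induction, every entry of $(Y_k)_{Aa}$ lies in the span of $2M$ fixed products $l(A)\,l'(a)$.

**Tangency produces a matrix product.** Differentiating the second identity in (3) with respect to $A$ gives

$$\operatorname{sym}\big((\Xi(A)E)^\top V_k(a)\big)=-\operatorname{sym}\big(E^\top(Y_k)_{Aa}\big).$$

The first $q$ columns of $\Xi(A)E$ vanish. So the $(2,1)$ block of the left side is $\frac12A^\top\underline{V_k(a)}$. Compose with a linear right inverse of the surjection $a\mapsto\underline{V_k(a)}\in U_{jk}$. This shows that $(A,B)\mapsto A^\top B$ has rank at most $2M$ on $\mathbb R^{m\times q}\times U_{jk}$.

**Removing the restriction to a subspace.** Let $U^{(l)}\subseteq\mathbb R^{1\times q}$ consist of the $l$-th rows of those matrices in $U_{jk}$ whose first $l-1$ rows vanish. Then $\sum_l\dim U^{(l)}=\dim U_{jk}>mq/2$. Hence $\Lambda=\{l:\dim U^{(l)}\ge q/4\}$ has more than $m/3$ elements.

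Put $q'=\lceil q/4\rceil$. A generic $P\in\mathbb R^{q\times q'}$ satisfies $U^{(l)}P=\mathbb R^{1\times q'}$ for all $l\in\Lambda$. Solving for the rows in increasing order shows that $B\mapsto(BP)_\Lambda$, the rows of $BP$ indexed by $\Lambda$, maps $U_{jk}$ onto $\mathbb R^{|\Lambda|\times q'}$.

If $A$ is supported on the rows in $\Lambda$, then $(A^\top B)P=A_\Lambda^\top(BP)_\Lambda$. So the full product of a $q\times|\Lambda|$ matrix and a $|\Lambda|\times q'$ matrix has rank at most $2M$. Finally $q\ge p/8$, $|\Lambda|\ge n/6$ and $q'\ge p/32$. Block multiplication gives $\mathsf R\le8\cdot6\cdot32\cdot2M=3072M$. ∎

### A.5 Proof of Theorem 5.6

**Part (a).** Since $\mathsf RT\le n^5$, we may assume that every path has at most $n^5$ calls. Take $\delta=10^{-4}$ and $y_i=0$. Draw the $D$ free entries of each target independently and uniformly from $[-D^{-1/2},D^{-1/2}]$. We identify each target with this block of entries.

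*A small-ball bound.* Every affine subspace $\mathcal A\subset\mathbb R^D$ of dimension at most $D/2$ satisfies

$$\mathbb P\big(\operatorname{dist}(z_i,\mathcal A)\le2\delta\big)\le16^{-D}.\tag{10}$$

To see this, note that the density of $\sqrt D z_i$ is at most $(\pi e/2)^{D/2}$ times that of a standard Gaussian vector $G$. Let $\varrho=\operatorname{dist}(G,\sqrt D\mathcal A)$. Each direction normal to $\mathcal A$ contributes a factor of at most $2\delta$ to $\mathbb Ee^{-\varrho^2/(8\delta^2)}$. Thus

$$\mathbb P(\varrho^2\le4\delta^2D)\le e^{D/2}\,\mathbb Ee^{-\varrho^2/(8\delta^2)}\le(2e\delta)^{D/2}.$$

Since $\pi e^2\delta<1/256$, the bound (10) follows.

*Linearization.* Keep $T$, and hence $K$, fixed, and let $\epsilon\to0$ with $\Delta=T\epsilon^2/L$. Then $\sigma\to0$. By (9), all answers are $O(\sigma)$, uniformly over targets and keys. A tree is finite, so Taylor's theorem gives

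$$\|Y_k(E,a)-E-V_k(a)\|\le\delta\sigma\tag{11}$$

at all of its calls, for all such answers, once $\sigma$ is small enough. Fix $\epsilon$ so that a random tree has this property with probability at least $0.99$.

*Each visit needs many directions.* Fix such a tree, the keys, and all targets other than $z_i$. By Lemma 5.4(c), this determines $j=k_{i-1}$, the path up to call $j$, and the answers $a_1,\dots,a_{j-1}$. Suppose $j<\infty$, and consider two bad events.

1. We have $v_i\le j$. Then $z_i$ lies within $\delta$ of one of at most $n^5$ fixed points.
2. We have $j<v_i<\infty$, at most $D$ comparisons occur between calls $j$ and $k=v_i$, and $\dim U_{jk}\le D/2$. By (11), $z_i$ then lies within $2\delta$ of the affine subspace
$$\sigma^{-1}\underline{V_k(a_1,\dots,a_{j-1},0,\dots,0)}+U_{jk}.$$
There are at most $n^52^D$ candidates for this subspace, and the list of candidates does not depend on $z_i$.

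By (10), the probability that a bad event occurs for some $i$ is at most $2Kn^58^{-D}<0.01$. Here we used that $D\ge n/2$ and $n$ is large.

*Counting.* The method succeeds with probability at least $2/3$. By Lemma 5.4(a,b), there is therefore a run with no bad event in which

$$k_0<v_1<k_1<v_2<\dots<v_K<k_K<\infty .$$

The $K$ stretches from call $k_{i-1}$ to call $v_i$ are disjoint. Each contains more than $D$ comparisons or, by Proposition 5.5, at least $\mathsf R/3072$ multiplications.

For small $c$, the run has at most $c\,npT\le KD/2$ comparisons. So it has at least $K\mathsf R/6144$ multiplications. Since $K\ge c_0\delta^6T/2$, part (a) follows.

**Part (b).** With $G=\nabla F(Y)$, we have $2\Omega_F(Y)Y=G(Y^\top Y)-Y(G^\top Y)$. An iteration therefore uses $np$ oracle calls and six matrix products of rank $\mathsf R$. It remains to show that $O(T)$ iterations suffice.

Normalize $L=1$, so that $\epsilon\le1$. Let $X_k$ be the polar factor of $Y_k$, which is its nearest feasible point. Put

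$$e_k=\|Y_k-X_k\|,\qquad\Omega_k=\Omega_F(X_k),\qquad\zeta_k=e_k+\eta^2\|\Omega_k\|^2.$$

Assume inductively that $e_k\le\eta^2$, so that $\zeta_k\le2\eta^2$. The map $Y\mapsto\Omega_F(Y)Y$ is $C$-Lipschitz on matrices of operator norm at most $2$. Hence

$$\|Z_k-e^{-\eta\Omega_k}X_k\|\le C\zeta_k.$$

In particular, $Z_k$ is within $C\zeta_k$ of the manifold. Step 2 preserves the polar factor and sends a singular value $1+t$ to $1-\frac32t^2-\frac12t^3$. For small $\eta$, it follows that

$$e_{k+1}\le C\zeta_k^2\le\zeta_k/2\le\eta^2,\qquad\|X_{k+1}-X_k+\eta\Omega_kX_k\|\le C\zeta_k.$$

Since $\langle\nabla F(X_k),\Omega_kX_k\rangle=\|\Omega_k\|^2$, we obtain

$$F(X_{k+1})\le F(X_k)-\eta\|\Omega_k\|^2+C\zeta_k.$$

From $e_0=0$ and $e_{k+1}\le\zeta_k/2$ we get $\sum_{k<N}\zeta_k\le2\eta^2\sum_{k<N}\|\Omega_k\|^2$. So, for small $\eta$ and every $N$,

$$F(X_N)\le F(X_0)-\frac\eta2\sum_{k<N}\|\Omega_k\|^2,\qquad\sum_{k<N}\big(2\|\Omega_k\|^2+e_k\big)\le C\Delta.$$

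Some $k\le CT$ thus has $2\|\Omega_k\|^2+e_k\le\epsilon^2$. By (2), $X_k$ is a solution, and the query $Y_k$ is within $\epsilon$ of it. ∎

### A.6 Proof of Theorem 5.8

If $W>n^5$, both claims are immediate, the second by classical multiplication. So assume $W\le n^5$. Put

$$J=\big\lceil\sqrt{3\log_2n}\,\big\rceil,\qquad\delta=2^{-J-4}.$$

Assumption 5.1 holds when the constant in the theorem is large enough.

**Step 1: addresses.** Let $b=\lceil\log_2(K+1)\rceil\le J^2$. Choose $b$ disjoint segments of $y$, each of length $t=\lfloor(D-Kd)/b\rfloor\ge c\,np/\log n$. Let $\theta$ be a power of two with $1/4\le\theta^2bt\le1$. Let $y_i$ equal $\pm\theta$ on the $l$-th segment according to the $l$-th bit of $i$, and zero outside the segments.

We have $\delta^2<1/(8b)\le\theta^2t/2$. This has two consequences.

- If $\|y-y_i\|<\delta$, then the signs of the segment sums of $y$ determine $i$, because $\delta\sqrt t<\theta t$.
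- If $\|y-y_i\|<\delta$ and $\|y'-y_j\|<\delta$ with $i\ne j$, then $y$ and $y'$ differ in more than $t/2$ entries. Otherwise they agree on at least half of a segment where $y_i$ and $y_j$ differ, which gives $2\theta\sqrt{t/2}<2\delta$.

By Lemma 5.4, for any fixed targets, a run visits every $i$ with probability at least $1/2$. Such a run makes at least $(K-1)t/2$ writes. Hence

$$W\ge c\,Knp/\log n,\tag{12}$$

which proves the first claim.

**Step 2: simulating the oracle.** We maintain the following quantities:

- $\|y\|^2$, $\|z\|^2$ and the segment sums of $y$;
- every $\|\xi_i\|^2$ and $u_i$, and the sum of the $\beta$ and $\psi$ terms in (5);
- a binary tree of partial sums of the numbers $s(16u_j-1)$.

A write updates them in time $O(\log n)$. The only index that can be active is the largest $i$ with $S_i<1$. This index, and any single distance $\|y-y_i\|^2$, can be found in time $O(\log n)$.

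The one further quantity needed for a value or a partial derivative of (6) is $\|z-z_i\|^2$, and it is needed only when $\|y-y_i\|<\delta$. At each call, we decode from the segment sums the index $i$ with this property, if there is one. We store $\|z-z_i\|^2$ for the most recent such index and update it in constant time per write. When the index changes, we recompute it in time $O(np)$. By Step 1, successive changes are separated by more than $t/2$ writes.

The simulation also detects every visit, and we save $z$ at the first visit to each $i$. By (12), one run takes time $O(W\log n+Knp)=O(W\log n)$. We repeat with fresh keys and random choices until every $i$ is visited. This takes at most two runs in expectation.

**Step 3: one round of refinement.** Call $(A,B)$ a *unit pair* if $A,B\in\mathbb R^{m\times\lfloor q/2\rfloor}$ and $\|A\|,\|B\|\le1$. Take a batch of $K$ unit pairs and pad each matrix with $2q$ zero rows on top. Use $\frac12[A,B]$ as the target for the pair $(A,B)$, with an extra zero column if $q$ is odd.

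Let $z$ be the point saved at the visit to this target. Let $A'$ and $B'$ be twice its corresponding column blocks, so that $\|A'-A\|,\|B'-B\|\le2\delta$. The query $Y$ satisfies

$$Y^{(1)\top}Y^{(1)}-I=2\sigma\operatorname{sym}(E^{(1)\top}z)+\sigma^2z^\top z.$$

By (4) and $\sigma\ge8\epsilon/L$, the matrix $-\frac2\sigma\operatorname{sym}(E^{(1)\top}z)$ is within $n^{-3}/64$ of $z^\top z$. It is read from the top $q$ rows of $z$ in time $O(p^2)$. So we obtain a matrix $Q$ with $\|Q-A'^\top B'\|\le n^{-3}$.

Now use the identity

$$A^\top B=A'^\top B'+4\delta\left[\Big(\frac{A-A'}{4\delta}\Big)^{\!\top}B+\Big(\frac{A'}2\Big)^{\!\top}\frac{B-B'}{2\delta}\right].$$

The four factors in the bracket have norm at most one and $n\le2m$ rows. Splitting the rows into two groups gives four explicit unit pairs $(\tilde A_l,\tilde B_l)$ with

$$\Big\|A^\top B-Q-4\delta\sum_{l=1}^4\tilde A_l^\top\tilde B_l\Big\|\le n^{-3}.\tag{13}$$

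**Step 4: recursion.** One batch produces four new batches. We apply Step 3 for $J$ levels and discard the products left at the end. Each batch is fixed before the keys and random choices of its runs are drawn, so the guarantee of the program applies to it.

By (13) and $16\delta=2^{-J}$, the error in each original product is at most

$$n^{-3}\sum_{j<J}(16\delta)^j+(16\delta)^J\le3n^{-3}.$$

We process at most $4^J$ batches, in expected time $O(4^JW\log n)$.

Two zero-one matrices of size $m\times\lfloor q/2\rfloor$ become a unit pair after division by $n$. Their product is therefore recovered within $3/n<1/2$, and rounding each entry by binary search makes it exact. The $\lfloor T\rfloor$ given products split into $O(T)$ products of this size, that is, into $O(\delta^{-6})$ batches. The total expected time is $O(\delta^{-6}4^JW\log n)=2^{O(\sqrt{\log n})}W$. ∎

### A.7 Proof of Corollary 5.10

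Fix a bilinear algorithm over $\mathbb Q$ that multiplies $b_0\times b_0$ matrices with $\rho\le b_0^{\omega+\gamma/2}$ products, and clear its denominators. Note that $\rho\ge b_0^2$. Choose $j$ with $\rho^j\le T<\rho^{j+1}$, and put $N=b_0^jn$. Then $b_0^j\le\sqrt T\le n$, so $N\le n^2$.

Applying the algorithm for $j$ levels reduces an $N\times N$ zero-one product to at most $T$ products of $n\times n$ integer matrices with $O(\log n)$-bit entries. This takes $O(Tn^2\log n)$ further operations. Splitting by signs and bits turns each integer product into $O(\log^2n)$ zero-one products.

By both parts of Theorem 5.8, the total expected time is

$$Tn^{\omega-\gamma+o(1)}\le b_0^{j\omega}\,n^{\omega-\gamma/2+o(1)}\le N^{\omega-\gamma/4+o(1)}.$$

Consecutive values of $n$ give values of $N$ within a constant factor of each other, so padding handles all sizes. ∎

### A.8 Proof of Corollary 5.11

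Let $X$ be feasible and put $\Omega=\Omega_F(X)$. The function $t\mapsto F(e^{-t\Omega}X)$ has derivative $-\|\Omega\|^2$ at zero and second derivative at most $L\|\Omega\|^2$. Hence $F(X)-F^*\ge\|\Omega\|^2/(2L)$. By (2),

$$\|\operatorname{grad}F(X)\|^2\le4L\,(F(X)-F^*).$$

A point that reduces the gap by the factor $4\kappa=4T$ thus has squared gradient norm at most $L\Delta/T=\epsilon^2$. It is a solution in the sense of Section 3.

The proofs of Theorems 5.6(a) and 5.8 use the guarantee of the method only on the objectives (6). By Lemma 5.3, these satisfy the PL inequality with $\mu=L/T$. ∎
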